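\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bbm}

\newcommand{\hr}{{\mathcal H}}
\newcommand{\kr}{{\mathcal K}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\cs}{{\mathcal S}}
\newcommand{\cl}{{\mathcal L}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\fri}{{\mathfrak I}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\bS}{\mathbf S}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bF}{\mathbf F}
\newcommand{\eins}{{\mathbbm 1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Cr}{\overline C_{\mathrm{random}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
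\newtheorem{remark}{Remark}

\begin{document}

\title{Entanglement and List Decoding for Arbitrarily Varying Quantum Channels when the Jammer Holds the Purification of the Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every correlated source that is hidden from the jammer lets sender and receiver reach the random code capacity of a finite arbitrarily varying quantum channel. We ask what remains of this when the source is a bipartite quantum state and the jammer holds its purification. He may measure it before choosing the channel sequence, but he sees neither the message nor the channel input.\\
We show that a finite dimensional state is entangled if and only if there is one list size with which it gives every rate below the random code capacity of every such channel. For distillable states we determine the least such list size: it is the largest $k$ for which the state is $k$-extendible on the sender's side. In particular, a distillable state permits ordinary decoding on all these channels exactly when it has no symmetric extension.\\
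For states with positive partial transpose this formula can fail by an arbitrary amount. As a consequence, for every $L$ there are two states that each need lists longer than $L$, while together they need no list at all.\\
The results rest on a necessary and sufficient multi-letter condition for tripartite quantum sources.
\end{abstract}

\section{Introduction and Historical Remarks}
A finite arbitrarily varying quantum channel (AVQC) is given by a finite set $\fri=\{\cn_s\}_{s\in\bS}$ of quantum channels. After sender and receiver have fixed a code for $l$ channel uses, a jammer decides which of the channels $\cn_{s^l}=\cn_{s_1}\otimes\ldots\otimes\cn_{s_l}$ is applied. On a symmetrizable AVQC he can pose as a second sender, and reliable transmission becomes impossible \cite{abbn}. This can happen although the capacity $\Cr(\fri)$ of codes with shared randomness is positive \cite{bn14}.

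Boche and N\"otzel \cite{bn13}, extending work of Ahlswede and Cai \cite{ahlswede-cai}, proved that very little is needed to repair this. Any i.i.d.\ source $(X,Y)$ with $I(X,Y)>0$, sampled once in $r$ channel uses, restores $\Cr(\fri)$. They suggest satellite signals and the weather as sources. Their theorem assumes that the jammer learns nothing about the samples, whereas such sources can be watched by anybody. Later work treats a jammer who knows the codeword \cite{bcc} and a jammer who disturbs the distribution of the correlation over a bosonic channel \cite{ns1,ns2}.

We ask whether a source can be of use when \emph{no} assumption is made on the jammer's knowledge of it. A classical source cannot, since the jammer may own a copy. For a quantum source $\rho_{AB}$ the most he can own is a purification, and the question becomes one about entanglement. It helps to keep three situations apart.
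\\\\
\textbf{1) Hidden sources.} The jammer's system is independent of the source. This is the case treated in \cite{ahlswede-cai,bn13}.
\\\\
\textbf{2) Observed sources.} Sender, receiver and jammer hold the three parts of a state $\omega_{ABE}^{\otimes n}$. The jammer chooses $s^l$ by a joint measurement of all his systems.
\\\\
\textbf{3) Purified sources.} The state $\omega_{ABE}$ is pure. For given $\rho_{AB}$ this is the worst case of 2).
\\\\
To measure the value of a source we let the receiver output a list of $L$ messages. Without a source, the list size that a classical arbitrarily varying channel requires exceeds by one the number of senders the jammer can imitate \cite{bnp,hughes}. This number is unbounded as the channel varies. We write $\cl(\omega)$ for the least list size with which $\omega$ gives all rates below $\Cr(\fri)$ on \emph{every} finite AVQC, and $\cl(\rho)$ if $\omega$ purifies $\rho$. In these terms, \cite{bn13} says that $\cl=1$ for every correlated hidden classical source. We now describe our results together with the work they draw on.
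\\\\
First, we determine $\cl(\omega)$ for every observed source. Lists of size $L$ fail exactly when, for each measurement on any number of the sender's systems, the jammer can produce $L$ false outcomes that are exchangeable with the true one, given the receiver's systems. This is more than Maurer's simulatability condition for authentication \cite{maurer} asks of an adversary, see Remark \ref{rem:maurer}.

Our code prunes a preliminary list with the help of the source. Pruning by a secret key goes back to Langberg \cite{langberg}, and the comparison of candidates follows the decoding rules of \cite{csiszar-narayan,hughes}. Quantum outputs cause an extra difficulty, because trying a false candidate may destroy the received state. We remove it by a decoder that is gentle on all product states. That randomized thresholds make measurements gentle on product states is familiar from \cite{aaronson-rothblum}.
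\\\\
Second, $\cl(\rho)$ is finite if and only if $\rho$ is entangled. For purified sources and bounded lists, arbitrarily weak entanglement therefore plays the part that arbitrarily weak correlation plays in \cite{bn13}. Bound entanglement is included. Given the first result, this follows by the chain rule argument of Brand\~ao and Harrow \cite{brandao-harrow}.
\\\\
Third, and this is our main result, for distillable $\rho$ the number $\cl(\rho)$ is the largest $k$ for which $\rho$ is $k$-extendible on $A$. For these states, each level of the symmetric extension hierarchy \cite{dps} thus acquires an exact operational meaning. It is easy to see that an extension gives an attack, as it does in one-way key distribution \cite{mcl}. The point is the converse. The jammer only has to forge \emph{classical} outcomes, with a strategy adapted to the sender's measurement, and we show that this forces him to be able to forge her \emph{quantum} system.

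The proof combines a de Finetti argument for operators that need not be positive, in the manner of \cite{cfs,barrett-leifer}, with an idea of M\"uller-Hermes, Reeb and Wolf \cite{mrw}: distillation turns positivity of all tensor powers into complete positivity.
\\\\
Fourth, distillability cannot be dropped. For every $L$ we construct a state with positive partial transpose (PPT) that has no symmetric extension and still has $\cl(\rho)>L$. Together with the third result this yields superactivation, by a pairing of a PPT resource with an extendible one as in \cite{smith-yard}.

The jammer in this example holds transposed copies of the sender's system. Simulation up to a transposition was introduced in \cite{bdhm}. Recent examples appear in \cite{uhe,aza}, and the latter paper, adapting a construction of Zhu and Wang, separates it from simulation by a channel. That notion concerns bipartite marginals. We need a joint operator that is symmetric in $L+1$ parties, and we build it from the private states of \cite{hhho,hphh}.
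\\\\
Sections \ref{sec:notation} and \ref{sec:definitions} contain notation and definitions, and Section \ref{sec:results} states the four theorems. Sections \ref{sec:coding} to \ref{sec:bound} prove them in turn.

\section{\label{sec:notation}Notation}
Hilbert spaces are complex and finite dimensional, and a system is named by its Hilbert space. We write $\B(A)$ for the operators and $\cs(A)$ for the states on $A$, and abbreviate $A^n:=A^{\otimes n}$, $AB:=A\otimes B$ and $[N]:=\{1,\ldots,N\}$. Identity factors are omitted inside traces. A channel is a completely positive trace preserving map, and $\Lambda^\ast$ is the adjoint of a map $\Lambda$. Transposition and complex conjugation refer to fixed product bases. The symbol $\log$ denotes the binary and $\ln$ the natural logarithm.

POVMs have finitely many outcomes. A POVM $(P_x)_{x\in\bX}$ on $A$ is \emph{informationally complete} if it spans $\B(A)$. There are then Hermitian operators $\hat P_x$ such that, for every system $B$,
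\begin{align}\label{eq:frame}
a=\sum_{x\in\bX}\hat P_x\otimes\tr_A\{P_xa\}\qquad\forall a\in\B(AB).
\end{align}

Let $A_0,A_1,\ldots$ be copies of $A=A_0$. A state $\rho\in\cs(AB)$ is \emph{$k$-extendible} if it is the marginal of a state on $A_0\ldots A_{k-1}B$ that is invariant under permutations of the $A_i$. We set
\begin{align}
\ext(\rho):=\sup\{k\in\nn:\rho\textrm{ is $k$-extendible}\}.
\end{align}
Separable states have $\ext(\rho)=\infty$, and a \emph{symmetric extension} is an extension with $k=2$. The state $\rho$ is \emph{distillable} if local operations and two-way classical communication can turn $\rho^{\otimes k}$, as $k\to\infty$, into states that converge to a maximally entangled state of any prescribed dimension.

We shall often use that every extension of a state arises from any of its purifications by a channel on the purifying system.

\section{\label{sec:definitions}Definitions}
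Throughout, $\fri=\{\cn_s\}_{s\in\bS}$ is a finite set of channels from $\B(\hr)$ to $\B(\kr)$, and $\Cr(\fri)$ is its message transmission capacity with unlimited shared randomness that is hidden from the jammer \cite{bn13}. We use the following form of Ahlswede's random code reduction \cite{ahlswede}, see Lemma 2 and the proof of Theorem 4 in \cite{bn13}. For $0<R<\Cr(\fri)$, $\eps>0$ and all large $b$ there are a set $\Sigma$ with $|\Sigma|\geq2^{bR}$, states $\rho_{j,a}\in\cs(\hr^b)$ and POVMs $(D_{j,a})_{a\in\Sigma}$ on $\kr^b$, where $j\in[b^2]$, such that
\begin{align}\label{eq:reduction}
\frac1{b^2}\sum_{j=1}^{b^2}\tr\{D_{j,a}\cn_{s^b}(\rho_{j,a})\}\geq1-\eps\qquad\forall a\in\Sigma,\ s^b\in\bS^b.
\end{align}
A \emph{source} is a state $\omega\in\cs(ABE)$. The sender holds $A$, the receiver $B$ and the jammer $E$.

\begin{definition}
A code of blocklength $l$ with $M$ messages, list size $L$ and $n$ copies of $\omega$ consists of channels $\mathcal E_m:\B(A^n)\to\B(\hr^l)$, $m\in[M]$, and a POVM $(D_{\mathbf L})$ on $\kr^lB^n$ indexed by the sets $\mathbf L\subset[M]$ with $|\mathbf L|\leq L$. Its error is
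\begin{align}
\max_{J}\frac1M\sum_{m=1}^M\sum_{s^l\in\bS^l}\sum_{\mathbf L\not\ni m}\tr\big\{D_{\mathbf L}\,((\cn_{s^l}\circ\mathcal E_m)\otimes\id_{B^n})(\tr_{E^n}\{J_{s^l}\omega^{\otimes n}\})\big\},
\end{align}
the maximum being over all POVMs $J=(J_{s^l})_{s^l\in\bS^l}$ on $E^n$.
\end{definition}
Thus the jammer knows the code, but not the message or the local randomness and measurement outcomes of the other two parties.

\begin{definition}
A rate $R\geq0$ is achievable with list size $L$ and $n(l)$ copies if there are such codes for $l\in\nn$ with $\liminf_{l\to\infty}\frac1l\log M_l\geq R$ and error tending to zero. For $n(l)=\lfloor l/r\rfloor$ the supremum of these rates is written $\overline C_L(\fri,r,\omega)$. The \emph{list size of the source} is
\begin{align}
\cl(\omega):=\inf\left\{L\in\nn:\begin{array}{l}\overline C_L(\fri,r,\omega)\geq\Cr(\fri)\textrm{ for every}\\ \textrm{finite AVQC $\fri$ and every }r\in\nn\end{array}\right\},
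\end{align}
with $\inf\emptyset=\infty$. For $\rho\in\cs(AB)$ we let $\cl(\rho)$ be the list size of a purification of $\rho$.
\end{definition}
Since the jammer can process his system, $\cl(\rho)$ is the largest value of $\cl(\omega)$ among all sources with $\omega_{AB}=\rho$. The next notion is the counterpart of symmetrizability for sources.

\begin{definition}\label{def:forge}
A source $\omega$ is \emph{$L$-forgeable} if for every $n\in\nn$ and every POVM $(P_x)_{x\in\bX}$ on $A^n$ there is a POVM $(Q_z)_{z\in\bX^L}$ on $E^n$ such that
\begin{align}\label{eq:forge}
\beta(x_0,\ldots,x_L):=\tr_{A^nE^n}\{(P_{x_0}\otimes Q_{(x_1,\ldots,x_L)})\,\omega^{\otimes n}\}\in\B(B^n)
\end{align}
is a symmetric function of $x_0,\ldots,x_L$.
\end{definition}
Every source is $0$-forgeable, and $L$-forgeability implies $(L-1)$-forgeability.

\begin{definition}
An AVQC has \emph{classical input} if $\cn_s(a)=\sum_{u\in\bU}\langle u|a|u\rangle W_s(u)$ for an orthonormal basis $(|u\rangle)_{u\in\bU}$ and states $W_s(u)$. Following \cite{bnp,hughes}, it is then \emph{symmetrizable of order $L$} if for some conditional distribution $\tau$ the state
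\begin{align}\label{eq:order}
\overline W(u_0,\ldots,u_L):=\sum_{s\in\bS}\tau(s|u_1,\ldots,u_L)W_s(u_0)
\end{align}
is a symmetric function of $u_0,\ldots,u_L$.
\end{definition}

\begin{definition}
A source is \emph{faithful} if the map $e\mapsto\tr_E\{e\,\omega\}$ from $\B(E)$ to $\B(AB)$ is injective.
\end{definition}
Purifications of minimal dimension are faithful, and so are tensor products of faithful sources.

\section{\label{sec:results}Main Results}
We begin with the coding theorem.

\begin{theorem}\label{thm:coding}
Let $\omega$ be a source and $L\in\nn$.
\begin{enumerate}
\item If $\omega$ is not $L$-forgeable, then on every finite AVQC $\fri$ every rate below $\Cr(\fri)$ is achievable with list size $L$ and $n(l)$ copies, for any sequence $n(l)\to\infty$.
\item If $\omega$ is $L$-forgeable, and $\fri$ has classical input and is symmetrizable of order $L$, then every code with $M$ messages and list size $L$ has error at least $\frac1{L+1}-\frac L{2M}$, whatever its blocklength and number of copies.
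\end{enumerate}
Moreover, $\cl(\omega)=\inf\{L\in\nn:\omega\textrm{ is not $L$-forgeable}\}$.
\end{theorem}

\begin{remark}\label{rem:maurer}
Let $E$ be trivial and $L=n=1$. Symmetry of \eqref{eq:forge} then gives $\tr_A\{P_x\omega\}=Q_x\,\omega_B$, so $\omega$ is a product state by \eqref{eq:frame}. Hence every correlated hidden source has $\cl(\omega)=1$, which for classical sources is the direct part of Theorem 2 in \cite{bn13}.

For observed sources it does not suffice that the jammer reproduces the joint statistics of sender and receiver. Let $(Y,X,Z)$, held by receiver, sender and jammer, be the first three entries of a uniformly random even permutation of four symbols. Then $(Z,Y)$ and $(X,Y)$ have the same distribution, so the source is simulatable in the sense of \cite{maurer}. A forgery $X'$ of $X$ must always differ from $Y$, which forces $X'=Z$. But $(Y,X,Z)$ begins an even permutation and $(Y,Z,X)$ an odd one. Thus the source is not $1$-forgeable.
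\end{remark}

The second theorem says which purified sources have a finite list size.

\begin{theorem}\label{thm:entangled}
A state $\rho\in\cs(AB)$ has $\cl(\rho)<\infty$ if and only if it is entangled. If its trace norm distance from the separable states is $\Delta>0$, then
\begin{align}
\cl(\rho)\leq c_A\,\Delta^{-2}\ln\dim B,
\end{align}
where $c_A$ depends on $\dim A$ only.
\end{theorem}

Definition \ref{def:forge} involves all measurements on all numbers of copies. Our main result replaces it by a single semidefinite feasibility problem.

\begin{theorem}\label{thm:distillable}
Let $\omega$ be a faithful source such that $\omega_{AB}$ is distillable. Then $\omega$ is $L$-forgeable if and only if there is a channel $\Lambda:\B(E)\to\B(A_1\ldots A_L)$ for which $(\id_{AB}\otimes\Lambda)(\omega)$ is invariant under permutations of $A_0,\ldots,A_L$. In particular,
\begin{align}
\cl(\rho)=\ext(\rho)\qquad\textrm{for every distillable }\rho\in\cs(AB).
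\end{align}
\end{theorem}

Entangled two-qubit states are distillable \cite{hhh97}, and a two-qubit state has a symmetric extension exactly when $\tr\rho_A^2\geq\tr\rho^2-4\sqrt{\det\rho}$ \cite{chen}. The isotropic state on $\cc^d\otimes\cc^d$ with overlap $F$ with the maximally entangled state is distillable for $F>1/d$ \cite{hh99}, and $k$-extendible exactly when $F\leq(k+d-1)/(kd)$ \cite{johnson-viola}. We obtain

\begin{corollary}
A two-qubit state has $\cl(\rho)=1$ if and only if $\tr\rho_A^2<\tr\rho^2-4\sqrt{\det\rho}$. An isotropic state with $F>1/d$ has $\cl(\rho)=\lfloor(d-1)/(dF-1)\rfloor$.
\end{corollary}

The inequality $\cl(\rho)\geq\ext(\rho)$ holds for all states. The last theorem shows how far from equality it can be.

\begin{theorem}\label{thm:bound}
For every $L\in\nn$ there is a PPT state $\rho$ with $\ext(\rho)=1$ and $\cl(\rho)>L$. There is also a two-qubit state $\rho'$ such that
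\begin{align}
\cl(\rho)>L,\qquad\cl(\rho')>L,\qquad\cl(\rho\otimes\rho')=1.
\end{align}
\end{theorem}

\section{\label{sec:coding}Message Transmission with an Observed Source}
For the direct part, the sender first transmits a short key, which the receiver determines up to $L$ candidates. The key then selects a code from \eqref{eq:reduction}. We need four lemmas. The first one does not use the source. It confines the false candidates to a bounded set that depends on the channel sequence alone, by a counting argument related to the one for finite randomness in \cite{bn14}.

\begin{lemma}\label{lem:suspects}
Let $\Cr(\fri)>0$. There are constants $F\in\nn$ and $\kappa>0$ with the following property. For every finite set $\bW$ with $|\bW|\geq2$ and $k=\lceil\kappa\ln|\bW|\rceil$ there are input states on $\hr^k$ indexed by $w\in\bW$, a POVM on $\kr^k$ whose outcome is a set $\hat\bW\subset\bW$, and nonempty sets $\bF(s^k)\subset\bW$ of size at most $F$, such that
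\begin{align}
\mathbb P\big(w\in\hat\bW\subset\{w\}\cup\bF(s^k)\ \big|\ w,s^k\big)\geq1-1/|\bW|\qquad\forall s^k\in\bS^k,\ w\notin\bF(s^k).
\end{align}
\end{lemma}
\begin{proof}
Fix states indexed by $u\in\bU$ that span $\B(\hr)$, and an informationally complete POVM on $\kr$ with outcomes $v\in\bV$. They turn $\cn_s$ into a classical channel $V_s(v|u)$. No mixture $V_q=\sum_sq(s)V_s$ is independent of $u$. Otherwise $\sum_sq(s)\cn_s$ would be constant, and an i.i.d.\ jammer would enforce $\Cr(\fri)=0$. By compactness there is $\theta>0$ such that for every $q$ one of the functions
\begin{align}
h_{a,b}(u,v):=\big(\delta(u,a)-1/|\bU|\big)\,\delta(v,b)\qquad(a\in\bU,\ b\in\bV)
\end{align}
has a mean of modulus at least $2\theta$ when $u$ is uniform and $v$ is the output of $V_q$.

Say that $u^k$ \emph{fits} $v^k$ if $\max_{a,b}|\frac1k\sum_ih_{a,b}(u_i,v_i)|\geq\theta$. Let a uniformly random word be sent under any $s^k$. By Hoeffding's inequality it fails to fit the output with probability at most $\gamma:=2|\bU||\bV|e^{-2k\theta^2}$. An independent uniform word fits with probability at most $\gamma$, because then every $h_{a,b}$ has mean zero given the output. Choose $\kappa$ so large that $\gamma\leq e^{-k\theta^2}\leq|\bW|^{-8}$ whenever $|\bW|\geq2$.

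Draw independent uniform codewords for all $w\in\bW$, and let $\hat\bW$ consist of those $w$ whose codewords fit the output. For $w\neq w'$ call $(w,w')$ \emph{bad} for $s^k$ if $\mathbb P(w'\in\hat\bW|w,s^k)>\sqrt\gamma$. Call $(w,w)$ bad if $\mathbb P(w\notin\hat\bW|w,s^k)>\sqrt\gamma$. By Markov's inequality a given pair is bad with probability at most $\sqrt\gamma$, and for pairs with disjoint sets of entries these events are independent. Fix an integer $t>4\theta^{-2}\ln|\bS|$. The probability that some $s^k$ has $t$ disjoint bad pairs is at most
\begin{align}
|\bS|^k(|\bW|^2\sqrt\gamma)^t\leq|\bS|^k\gamma^{t/4}\leq|\bS|^ke^{-kt\theta^2/4}<1.
\end{align}
Take a codebook for which this does not happen. Let $\bF(s^k)$ consist of the entries of a maximal family of disjoint bad pairs and one arbitrary element, so that $|\bF(s^k)|\leq F:=2t$. No pair with entries outside $\bF(s^k)$ is bad. For $w\notin\bF(s^k)$ the required event therefore fails with probability at most $|\bW|\sqrt\gamma\leq1/|\bW|$.
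\end{proof}

The second lemma provides a test that separates the true candidate from false ones.

\begin{lemma}\label{lem:test}
Let $\omega$ not be $L$-forgeable. There are $n\in\nn$, POVMs $(P_x)_{x\in\bX}$ on $A^n$ and $(Y_y)_{y\in\bY}$ on $B^n$, a real function $g$ on $\bX^{L+1}\times\bY$ and $\vartheta<1$ such that:
\begin{enumerate}
\item $\sum_\pi g(x_{\pi(0)},\ldots,x_{\pi(L)},y)=0$ for all arguments, where $\pi$ runs through the permutations of $\{0,\ldots,L\}$.
\item Suppose that sender and receiver measure $t$ groups of $n$ copies, with outcomes $x^t$ and $y^t$, and that an arbitrary POVM on $E^{nt}$ yields $z^t\in(\bX^L)^t$. Then $\mathbb P(\sum_{i=1}^tg(x_i,z_i,y_i)\leq0)\leq\vartheta^t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $n$ and $(P_x)$ for which Definition \ref{def:forge} fails, and let $(Y_y)$ be informationally complete. As $Q$ runs through the POVMs on $E^n$ with outcomes in $\bX^L$, the distributions
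\begin{align}
p_Q(x,z,y):=\tr\{(P_x\otimes Y_y\otimes Q_z)\omega^{\otimes n}\}
\end{align}
form a compact convex set. It does not meet the linear space of functions that are symmetric in their first $L+1$ arguments. Hence there are $c\in(0,1]$ and a function $g$ orthogonal to that space, with $|g|\leq1$ and $\mathbb E_{p_Q}g\geq c$ for all $Q$. The orthogonality is the first claim.

For $\lambda=c/2$ we have $e^{-\lambda g}\leq1-\lambda g+\lambda^2$. The positive operators
\begin{align}
G_z:=\sum_{x,y}e^{-\lambda g(x,z,y)}\,\tr_{A^nB^n}\{(P_x\otimes Y_y)\omega^{\otimes n}\}
\end{align}
therefore satisfy $\max_Q\sum_z\tr\{Q_zG_z\}\leq\vartheta:=1-c^2/4$. By the duality for minimum error discrimination \cite{ykl}, this maximum equals $\min\{\tr Z:Z\geq G_z\ \forall z\}$. For a minimizer $Z$ we have $G_{z_1}\otimes\ldots\otimes G_{z_t}\leq Z^{\otimes t}$. So every POVM $(Q_{z^t})$ on $E^{nt}$ gives
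\begin{align}
\mathbb E\,e^{-\lambda\sum_ig(x_i,z_i,y_i)}=\sum_{z^t}\tr\{Q_{z^t}(G_{z_1}\otimes\ldots\otimes G_{z_t})\}\leq(\tr Z)^t\leq\vartheta^t,
\end{align}
and Markov's inequality proves the second claim.
\end{proof}

\begin{lemma}\label{lem:key}
Let $\Cr(\fri)>0$ and let $\omega$ not be $L$-forgeable. For every $\eps>0$ there is $n_0$ such that for all large $K$ there is a code with $K$ messages, list size $L$, $n_0$ copies, blocklength $O(\log K)$ and error at most $\eps$.
\end{lemma}
\begin{proof}
Choose $t$ with $F^L\vartheta^t\leq\eps/2$, and put $n_0:=nt$ and $\bW:=\bX^t\times[K]$. Sender and receiver measure as in Lemma \ref{lem:test}. To send $j\in[K]$, the sender transmits $w=(x^t,j)$ by means of Lemma \ref{lem:suspects}. For $w_0,\ldots,w_L\in\bW$ with first components $x_0^t,\ldots,x_L^t$ put
\begin{align}
G(w_0,\ldots,w_L):=\sum_{i=1}^tg(x_{0,i},\ldots,x_{L,i},y_i).
\end{align}
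The receiver retains $w_0\in\hat\bW$ if $G(w_0,w_1,\ldots,w_L)>0$ for all distinct $w_1,\ldots,w_L\in\hat\bW\setminus\{w_0\}$. He outputs the second components of the retained elements. If $L+1$ elements were retained, $G$ would be positive on all their orderings, contrary to the first part of Lemma \ref{lem:test}. So the list has size at most $L$.

The uniform message $j$ is independent of the jammer's outcome $s^k$, whence $\mathbb P(w\in\bF(s^k))\leq F/K$. Enumerate each $\bF(s^k)$ by $[F]$, with repetitions if necessary. For a fixed $L$-tuple of indices, the first components of the corresponding elements $w_1,\ldots,w_L$ are a function of $s^k$, and thus the outcome of a POVM on $E^{nt}$. By Lemma \ref{lem:test}, $G(w,w_1,\ldots,w_L)\leq0$ has probability at most $\vartheta^t$. Altogether, $w$ is retained except with probability $F/K+1/|\bW|+F^L\vartheta^t$, which is at most $\eps$ for large $K$.
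\end{proof}

The receiver will have to try up to $L$ keys on one quantum state. The last lemma supplies a decoder whose outcome is nearly deterministic for \emph{every} product distribution, including those caused by a wrong key.

\begin{lemma}\label{lem:gentle}
Let $D\in\nn$ and let $c_1,\ldots,c_M\in\Sigma^T$ have pairwise Hamming distance $d_H$ at least $2D$. For $\nu\in[D]$ let $\mathrm{dec}_\nu(v):=m$ if $d_H(v,c_m)\leq D-\nu$, and $\mathrm{dec}_\nu(v):=\ \perp$ if there is no such $m$. If $v\in\Sigma^T$ is random with independent coordinates, then
\begin{align}
\frac1D\sum_{\nu=1}^D\Big(1-\max_o\mathbb P(\mathrm{dec}_\nu(v)=o)\Big)\leq\frac{\sqrt T}D.
\end{align}
\end{lemma}
\begin{proof}
Define $\varphi(v)\in\mathbb R^M$ by $\varphi_m(v):=\max\{0,D-d_H(v,c_m)\}$. If $\varphi_m(v)>0$, $\varphi_{m'}(v')>0$ and $d_H(v,v')\leq1$, then $d_H(c_m,c_{m'})<2D$ and $m=m'$. Hence $\varphi(v)$ has at most one nonzero entry, and changing one coordinate of $v$ moves $\varphi(v)$ by at most $1$ in Euclidean norm. The Efron--Stein inequality, summed over $m$, gives $\sum_m\mathrm{Var}\,\varphi_m(v)\leq T/2$. For an independent copy $v'$ of $v$ it follows that $\mathbb E\|\varphi(v)-\varphi(v')\|_2\leq\sqrt T$.

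Since $\mathrm{dec}_\nu(v)=m$ means $\varphi_m(v)\geq\nu$, the number of $\nu$ with $\mathrm{dec}_\nu(v)\neq\mathrm{dec}_\nu(v')$ is at most $\|\varphi(v)-\varphi(v')\|_\infty$. The claim follows because $1-\max_o\mathbb P(\mathrm{dec}_\nu(v)=o)\leq\mathbb P(\mathrm{dec}_\nu(v)\neq\mathrm{dec}_\nu(v'))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coding}]
\emph{Part 1.} Let $R<R'<\Cr(\fri)$ and $\eps>0$. Choose integers $T,D$ with
\begin{align}\label{eq:TD}
(1-2D/T)R'>R,\qquad3L(\sqrt T/D)^{1/2}\leq\eps,
\end{align}
for instance $D=\lceil T^{3/4}\rceil$ with $T$ large. For large $b$ take the codes \eqref{eq:reduction} with rate $R'$ and error $\eps/T$. A greedy choice gives $M\geq2^{-T}|\Sigma|^{T-2D}$ words $c_m\in\Sigma^T$ with pairwise distance at least $2D$.

The sender draws a uniform key $j\in[b^2]$ and transmits it with the code of Lemma \ref{lem:key}. She then sends $\rho_{j,c_{m,1}}\otimes\ldots\otimes\rho_{j,c_{m,T}}$. The receiver decodes a list of at most $L$ keys and draws $\nu\in[D]$ uniformly. For each key $j'$ on the list, one after the other, he applies to the $T$ blocks the instrument with Kraus operators $(E^{j',\nu}_o)^{1/2}$, where
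\begin{align}
E^{j',\nu}_o:=\sum_{v:\,\mathrm{dec}_\nu(v)=o}D_{j',v_1}\otimes\ldots\otimes D_{j',v_T}.
\end{align}
He outputs all outcomes other than $\perp$.

Condition on $m$, $j$, the channel sequence and the list of keys. The $T$ blocks are then in a product state $\xi$ that depends only on the first three of these. Put $\alpha_{j',\nu}:=1-\max_o\tr\{E^{j',\nu}_o\xi\}$. By Lemma \ref{lem:gentle}, its mean over $\nu$ is at most $\sqrt T/D$ for every $j'$.

The gentle measurement lemma \cite{winter,ogawa-nagaoka} states that $\|\xi-\sqrt E\xi\sqrt E\|_1\leq2\sqrt\alpha$ whenever $0\leq E\leq\eins$ and $\tr\{E\xi\}\geq1-\alpha$. So the instrument for $j'$, with its outcome ignored, moves $\xi$ by at most $3\sqrt{\alpha_{j',\nu}}$ in trace norm. Channels contract this norm. If $j$ is on the list, the state at its turn is therefore within $3\sum_{j'}\sqrt{\alpha_{j',\nu}}$ of $\xi$, the sum running over the list. By \eqref{eq:TD} and Jensen's inequality, the mean of this bound is at most $\eps$.

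On $\xi$ itself the instrument for $j$ returns $m$ unless one of the $T$ inner decoders errs. As $j$ is independent of $m$ and of the channel sequence, \eqref{eq:reduction} bounds the overall probability of this by $\eps$. Finally, $j$ is missing from the list with probability at most $\eps$. The total error is at most $3\eps$.

The blocklength is $Tb+O(\log b)$. Given a large $l$, take the largest $b$ that fits and leave the remaining channel uses idle. By \eqref{eq:TD} the rate exceeds $R$. The number $n_0$ of copies does not depend on $l$, and unused copies only provide the jammer with local randomness. Letting $\eps$ decrease to zero slowly enough with $l$ proves the claim for any $n(l)\to\infty$.

\emph{Part 2.} A code defines the POVM $P_{(m,u^l)}:=\frac1M\mathcal E_m^\ast(|u^l\rangle\langle u^l|)$ on $A^n$. Its outcome $(m_0,u_0^l)$ describes the uniform message and the channel input. The jammer applies a POVM $Q$ as in Definition \ref{def:forge}, obtains $(m_1,u_1^l),\ldots,(m_L,u_L^l)$, and draws the $s_i$ independently from $\tau(\cdot|u_{1,i},\ldots,u_{L,i})$. The unnormalized state of the receiver belonging to these $L+1$ pairs is
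\begin{align}
\bigotimes_{i=1}^l\overline W(u_{0,i},\ldots,u_{L,i})\ \otimes\ \beta\big((m_0,u_0^l),\ldots,(m_L,u_L^l)\big).
\end{align}
It is symmetric in the pairs by \eqref{eq:forge} and \eqref{eq:order}. So $m_0,\ldots,m_L$ are exchangeable given the output list $\mathbf L$. Since $\sum_{u^l}P_{(m,u^l)}=\eins/M$, the message $m_0$ is uniform and independent of $m_1$. Hence any two of the messages coincide with probability $1/M$. If all are distinct, at most $L$ of them lie in $\mathbf L$. Therefore
\begin{align}
(L+1)\,\mathbb P(m_0\in\mathbf L)=\mathbb E\,|\{i:m_i\in\mathbf L\}|\leq L+\binom{L+1}2\frac1M,
\end{align}
which is the stated bound.

For the formula for $\cl(\omega)$, consider the classical channel with input $u\in\{0,1\}$, state $s\in\{0,\ldots,L\}$ and output $u+s$. The choice $s=u_1+\ldots+u_L$ shows that it is symmetrizable of order $L$. Under every mixture of states the two inputs give different mean outputs, so its random code capacity $\max_p\min_qI(p,W_q)$ \cite{bbt} is positive. By Part 2, list size $L$ does not suffice on this channel if $\omega$ is $L$-forgeable. By Part 1, it suffices on all channels otherwise.
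\end{proof}

\section{\label{sec:entangled}Every Entangled State Bounds the List Size}
Suppose that a channel $\Lambda$ makes $(\id_{AB}\otimes\Lambda)(\omega)$ invariant under permutations of $A_0,\ldots,A_L$. Then $\omega$ is $L$-forgeable, since the jammer can apply $\Lambda^{\otimes n}$ and perform the sender's measurement on each $A_i^n$. For a purification of $\rho$, such a channel exists exactly when $\rho$ is $(L+1)$-extendible. Theorem \ref{thm:coding} thus gives
\begin{align}\label{eq:easy}
\cl(\rho)\geq\ext(\rho)\qquad\forall\rho\in\cs(AB).
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:entangled}]
By \eqref{eq:easy}, separable states have $\cl(\rho)=\infty$. Let $\rho$ be entangled, and let its purification be $L$-forgeable for some $L\geq0$. Fix an informationally complete POVM $(P_x)$ on $A$ and put $c:=\max_x\|\hat P_x\|_1$. With $n=1$, \eqref{eq:forge} defines a state of classical variables $X_0,\ldots,X_L$ and $B$ that is symmetric in the $X_i$. Measuring information in nats, the chain rule and the symmetry give
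\begin{align}
\ln\dim B\geq I(X_0\ldots X_L;B)=\sum_{j=0}^LI(X_0;B|X_1\ldots X_j).
\end{align}
So for some $j$ the variable $Z=(X_1,\ldots,X_j)$ has $I(X_0;B|Z)\leq\ln\dim B/(L+1)$. As $Z$ results from a measurement on $E$, it decomposes $\rho$ as $\sum_zp(z)\rho^z$ with states $\rho^z$. By \eqref{eq:frame} and the inequalities of Pinsker and Jensen,
\begin{align}
\Delta&\leq\sum_zp(z)\|\rho^z-\rho^z_A\otimes\rho^z_B\|_1\\
&\leq c\sum_zp(z)\sum_x\|\tr_A\{P_x(\rho^z-\rho^z_A\otimes\rho^z_B)\}\|_1\leq c\sqrt{\frac{2\ln\dim B}{L+1}}.
\end{align}
Thus $L+1\leq2c^2\Delta^{-2}\ln\dim B$, and Theorem \ref{thm:coding} gives the claim with $c_A=2c^2$.
\end{proof}

\section{\label{sec:distillable}The Single-Letter Condition for Distillable States}
We first collect the jammer's strategies for different measurements into one linear map. This map need not be positive.

\begin{lemma}\label{lem:linear}
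Let $\omega$ be faithful and $L$-forgeable. For every $n$ there is a Hermiticity and trace preserving linear map $\Lambda_n:\B(E^n)\to\B(A_1^n\ldots A_L^n)$ such that
\begin{enumerate}
\item $\Lambda_n^\ast(a_1\otimes\ldots\otimes a_L)\geq0$ for all positive $a_1,\ldots,a_L\in\B(A^n)$,
\item $(\id\otimes\Lambda_n)(\omega^{\otimes n})$ is invariant under permutations of $A_0^n,\ldots,A_L^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both assumptions pass to $\omega^{\otimes n}$, so let $n=1$. Take an informationally complete POVM $(P_x)$, with $Q$ and $\beta$ as in Definition \ref{def:forge}. For $z=(x_1,\ldots,x_L)$ write $P_z:=\bigotimes_iP_{x_i}$ and $\hat P_z:=\bigotimes_i\hat P_{x_i}$, and define $\Lambda(e):=\sum_z\tr\{Q_ze\}\hat P_z$. By \eqref{eq:frame},
\begin{align}\label{eq:conditional}
\tr_E\{Q_z\omega\}=\sum_{x_0}\hat P_{x_0}\otimes\beta(x_0,z).
\end{align}
Hence
\begin{align}
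\Omega:=(\id\otimes\Lambda)(\omega)=\sum_{x_0,\ldots,x_L}\hat P_{x_0}\otimes\ldots\otimes\hat P_{x_L}\otimes\beta(x_0,\ldots,x_L)
\end{align}
is permutation invariant. Applying $\tr_A\{P_x\,\cdot\,\}$ to \eqref{eq:conditional} shows that the matrix $(\tr\{P_x\hat P_{x'}\})_{x,x'}$, acting on the first argument of $\beta$, leaves $\beta$ unchanged. By symmetry the same holds for every argument. Consequently
\begin{align}
\tr_E\{\Lambda^\ast(P_z)\omega\}=\tr_{A_1\ldots A_L}\{P_z\Omega\}=\sum_{x_0}\hat P_{x_0}\otimes\beta(x_0,z)=\tr_E\{Q_z\omega\}.
\end{align}
Faithfulness gives $\Lambda^\ast(P_z)=Q_z\geq0$. Summing over $z$ gives $\Lambda^\ast(\eins)=\eins$.

Now let $b_1,b_2,\ldots$ be dense in $\{b\in\B(A):0\leq b\leq\eins\}$. The POVM with elements $b_i/j$ and $(\eins-b_i)/j$, $i\in[j]$, is informationally complete for all $j$ from some $j_0$ on. Let $\Lambda_{(j)}$ be the map just constructed for it. For $i_1,\ldots,i_L\leq j$ consider the $2^L$ tensor products whose $h$-th factor is $b_{i_h}$ or $\eins-b_{i_h}$. Their images under $\Lambda_{(j)}^\ast$ are positive and sum to $\eins$, so that
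\begin{align}
0\leq\Lambda_{(j)}^\ast(b_{i_1}\otimes\ldots\otimes b_{i_L})\leq\eins.
\end{align}
The products with indices at most $j_0$ span the whole operator space. So the sequence $(\Lambda_{(j)})$ is bounded, and any limit point has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:distillable}]
One direction was shown at the beginning of Section \ref{sec:entangled}. Let $\omega$ be faithful and $L$-forgeable, with $\rho:=\omega_{AB}$ distillable. Choose a purification $\psi\in\cs(RE)$ of $\omega_E$ and a channel $\mathcal T:\B(R)\to\B(A_0B)$ with $(\mathcal T\otimes\id_E)(\psi)=\omega$.

We think of $L+1$ laboratories. One holds all copies of $R$, and for each $i\in[L]$ one holds all copies of $A_i$. A Hermitian operator is \emph{block positive} if it has nonnegative trace against every tensor product of $L+1$ positive operators, one from each laboratory. Block positivity is preserved by local completely positive maps, by sums and by limits. Let $\mathcal C_n$ be the set of Hermitian operators $C$ on $(RA_1\ldots A_L)^n$ such that
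\begin{enumerate}
\item[(a)] $C$ is block positive,
\item[(b)] the marginal of $C$ on $R^n$ is $\psi_R^{\otimes n}$,
\item[(c)] $(\mathcal T^{\otimes n}\otimes\id)(C)$ is invariant under permutations of $A_0^n,\ldots,A_L^n$.
\end{enumerate}
It suffices to find a \emph{positive} $C_1\in\mathcal C_1$. Indeed, by (b) it is then of the form $(\id_R\otimes\Lambda)(\psi)$ with a channel $\Lambda$, and by (c) this channel is as required.

\emph{Step 1: a de Finetti representation.} By Lemma \ref{lem:linear}, $(\id\otimes\Lambda_n)(\psi^{\otimes n})\in\mathcal C_n$. On each of $R,A_1,\ldots,A_L$ fix a POVM whose elements form a basis of the operator space, and let $\mathbf O$ be the product of these POVMs. Through $\mathbf O$, the probability distributions on its outcomes correspond affinely and bijectively to a compact set $\mathcal X$ of Hermitian operators of trace one.

By (a) and (b), $\mathbf O^{\otimes n}$ maps every element of $\mathcal C_n$ to a probability distribution. Hence the closed convex set $\mathcal C_n$ is compact. It is invariant under permutations of the $n$ copies, and tracing out one copy maps $\mathcal C_{n+1}$ into $\mathcal C_n$. Averaging over permutations and passing to a diagonal subsequence, we obtain $C_n\in\mathcal C_n$, $n\in\nn$, each invariant under permutations of the copies and each a marginal of the next. Their distributions under $\mathbf O^{\otimes n}$ define an infinite exchangeable sequence. The classical de Finetti theorem provides a probability measure $\mu$ on $\mathcal X$ with
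\begin{align}\label{eq:definetti}
C_n=\int C^{\otimes n}\,d\mu(C)\qquad\forall n\in\nn.
\end{align}

\emph{Step 2: for $C\in\supp\,\mu$, every $C^{\otimes k}$ is block positive.} Let $P$ be a product of positive operators of the laboratories, acting on the first $k$ copies. Let $f\geq0$ be continuous on $\mathcal X$. On $t$ further copies put
\begin{align}
F_t:=\sum_{o^t}f(\hat C(o^t))\,O_{o_1}\otimes\ldots\otimes O_{o_t},
\end{align}
where $\hat C(o^t)\in\mathcal X$ corresponds to the empirical distribution of $o^t$. The operator $P\otimes F_t$ is a sum of products of positive operators of the laboratories. By (a), \eqref{eq:definetti}, the law of large numbers and dominated convergence,
\begin{align}
0\leq\lim_{t\to\infty}\tr\{(P\otimes F_t)C_{k+t}\}=\int\tr\{PC^{\otimes k}\}f(C)\,d\mu(C).
\end{align}
As $f$ is arbitrary, the continuous function $C\mapsto\tr\{PC^{\otimes k}\}$ is nonnegative on $\supp\,\mu$.

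\emph{Step 3: the marginals.} Fix $i\in[L]$ and let $\rho_C$ be the marginal of $(\mathcal T\otimes\id)(C)$ on $A_iB$. By (b) and (c) we have $\int\rho_C^{\otimes n}d\mu(C)=\rho^{\otimes n}$. The cases $n=1,2$ give $\int(\rho_C-\rho)^{\otimes2}d\mu(C)=0$. Taking the trace against the flip operator yields $\int\|\rho_C-\rho\|_2^2\,d\mu(C)=0$. So $\rho_C=\rho$ on $\supp\,\mu$.

\emph{Step 4: every $C\in\supp\,\mu$ is positive.} Start from the block positive operator $C^{\otimes(1+Lk)}$. Keep the first copy and divide the others into $L$ groups of size $k$. In the $i$-th group apply $\mathcal T$ to each $R$ and trace out everything except $A_i$ and $B$. By Step 3 the result is $C$ tensored with $L$ factors $\rho^{\otimes k}$, the $i$-th of which is shared between laboratory $i$ and the laboratory of $R$.

A distillation protocol is a sum of products of local completely positive maps. Applying one to each factor and letting $k\to\infty$, we find that
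\begin{align}
C\otimes\Phi_{A_1'R_1}\otimes\ldots\otimes\Phi_{A_L'R_L}
\end{align}
is block positive. Here $\Phi$ is the standard maximally entangled state of two copies of $A$, laboratory $i$ holds $A_i'$, and the laboratory of $R$ holds all $R_i$. Test this operator with $\Phi_{A_iA_i'}$ in laboratory $i$ and with an arbitrary $|u\rangle\langle u|$ on $RR_1\ldots R_L$. By the teleportation identity the value is $(\dim A)^{-2L}\langle u|C|u\rangle$, where $R_i$ is identified with $A_i$. Hence $C\geq0$.

It follows that $C_1=\int C\,d\mu(C)\geq0$, which proves the equivalence. Applied to a minimal purification of a distillable $\rho$, it says that $L$-forgeability is the same as $(L+1)$-extendibility. By Theorem \ref{thm:coding}, $\cl(\rho)=\ext(\rho)$.
\end{proof}

\section{\label{sec:bound}Bound Entanglement and Superactivation}
To forge a measurement, a transposed copy of the sender's system is as good as a true one, because the jammer can transpose the POVM. We construct a state for which he has $L$ transposed copies and cannot obtain a single true one. Each copy contains a qubit that depends on a key held by the receiver. With probability $1/(L+1)$ this key is protected by a private state, and then the transposed qubits are essentially all that the jammer knows about it. We need a finite version of the impossibility of a universal spin flip \cite{bhw}.

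\begin{lemma}\label{lem:flip}
For every $L\in\nn$ there are unit vectors $\psi_1,\ldots,\psi_q\in\cc^2$ and $f<1$ such that every channel $\Lambda$ from $L$ qubits to one qubit satisfies
\begin{align}
\frac1q\sum_{x=1}^q\langle\psi_x|\Lambda(|\bar\psi_x\rangle\langle\bar\psi_x|^{\otimes L})|\psi_x\rangle\leq f.
\end{align}
\end{lemma}
\begin{proof}
For $\psi=(a,b)$ consider the functions $a\,p_1(\bar a,\bar b)-b\,p_0(\bar a,\bar b)$, where $p_0,p_1$ are homogeneous polynomials of degree $L$. If such a function vanishes on the unit sphere, it vanishes on $\cc^2$, and then $p_0=p_1=0$ because monomials in $a,b,\bar a,\bar b$ are linearly independent. The pairs $(p_0,p_1)$ form a finite dimensional space. So vanishing at suitable finitely many unit vectors $\psi_1,\ldots,\psi_q$ already forces $p_0=p_1=0$.

Suppose a channel attains the value $1$. For any of its Kraus operators $K$, write $K\bar\psi^{\otimes L}=(p_0,p_1)$. This vector is parallel to $\psi$ at each $\psi_x$, so $p_0=p_1=0$. Thus all Kraus operators annihilate $\bar\psi_1^{\otimes L}$, contradicting trace preservation. Compactness of the set of channels gives $f<1$.
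\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
Fix $\psi_1,\ldots,\psi_q$ and $f$ as in Lemma \ref{lem:flip}.

\emph{Step 1: a private state.} Let $d$ be a power of two, to be chosen large, and let $H$ be a symmetric $d\times d$ Hadamard matrix with entries $\pm1$. As in \cite{hphh} we use the Hermitian unitary
\begin{align}
U:=\sum_{i,j=1}^dH_{ij}|ij\rangle\langle ji|
\end{align}
on $\cc^d\otimes\cc^d$. Its partial transpose on the first factor is $U^\Gamma=\sum_{i,j}H_{ij}|jj\rangle\langle ii|$, so that $|U^\Gamma|=\sqrt d\,\Pi$ with $\Pi:=\sum_i|ii\rangle\langle ii|$.

The \emph{shield} consists of $q$ copies of $\cc^d\otimes\cc^d$, and $U_x,\Pi_x$ act on the $x$-th of them. Let $\tilde A$ consist of a key register $\cc^q$ and the first halves of the shield. Let $B$ consist of another key register and the second halves. On $\tilde AB$ put
\begin{align}
\gamma_{xx'}:=\frac1{q\,d^{2q}}\,|x,x\rangle\langle x',x'|\otimes U_xU_{x'}\qquad(x,x'\in[q]).
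\end{align}
Add qubits numbered $0,\ldots,L$ and define
\begin{align}
\Theta_0&:=\sum_{x,x'}|\psi_x\rangle\langle\psi_{x'}|\otimes(|\psi_{x'}\rangle\langle\psi_x|)^{\otimes L}\otimes\gamma_{xx'},\\
N&:=\frac d{q\,d^{2q}}\sum_{x<x'}\eins\otimes\Pi_x\Pi_{x'},
\end{align}
where $\eins$ acts on the qubits and the two key registers. Then $\tr\,\Theta_0=1$ and
\begin{align}
\eps:=\tr N=2^Lq^2(q-1)/d.
\end{align}
The operator $N$ is diagonal, hence invariant under all partial transpositions. Put $\Theta:=(\Theta_0+N)/(1+\eps)$. It is invariant under permutations of the qubits $1,\ldots,L$ and has two positivity properties.

(i) \emph{Transposing the qubits $1,\ldots,L$ makes $\Theta$ positive.} This operation turns $\Theta_0$ into a marginal of the pure state
\begin{align}\label{eq:chi}
|\chi\rangle:=\frac1{\sqrt q}\sum_x\psi_x\otimes\bar\psi_x^{\otimes L}\otimes|x,x\rangle\otimes(U_x\otimes\eins_{E_0})|\phi\rangle,
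\end{align}
where $\phi$ is maximally entangled between the shield and an auxiliary system $E_0$ of the same dimension.

(ii) \emph{Transposing $\tilde A$ and any set of qubits makes $\Theta$ positive.} The terms of $\Theta_0$ with $x=x'$ stay positive. For $x<x'$, the terms $(x,x')$ and $(x',x)$ together become
\begin{align}
\frac1{q\,d^{2q}}\big(|\alpha\rangle\langle\alpha'|+|\alpha'\rangle\langle\alpha|\big)\otimes U_x^\Gamma U_{x'}^\Gamma
\end{align}
with orthogonal unit vectors $\alpha,\alpha'$ of the qubits and key registers. Since $|U_x^\Gamma U_{x'}^\Gamma|=d\,\Pi_x\Pi_{x'}$, adding the corresponding term of $N$ gives a positive operator.

\emph{Step 2: the state and the attack.} Let $A:=\cc^2\otimes(\tilde A\oplus\cc|{\perp}\rangle)$. Define $\Omega^{(0)}$ on $A_0\ldots A_LB$ from $\Theta$ by placing qubit $i$ in $A_i$, placing $\tilde A$ in $A_0$, and putting the second factors of $A_1,\ldots,A_L$ into the state $|{\perp}\rangle$. Let $\Omega^{(i)}$ arise from $\Omega^{(0)}$ by exchanging $A_0$ and $A_i$. Then
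\begin{align}
\Omega:=\frac1{L+1}\sum_{i=0}^L\Omega^{(i)}
\end{align}
is invariant under all permutations of $A_0,\ldots,A_L$. Let $\sigma$ be its partial transpose on $A_1\ldots A_L$. The term $i=0$ of $\sigma$ is positive by (i) and the other terms are positive by (ii), so $\sigma$ is a state. We take
\begin{align}
\rho:=\sigma_{A_0B}=\Omega_{A_0B}.
\end{align}
Its partial transpose is $\sigma_{A_1B}$, so $\rho$ is PPT.

A jammer who purifies $\rho^{\otimes n}$ can prepare the extension $\sigma^{\otimes n}$. Given a POVM $(P_x)$ on $A^n$, he measures $(P_x^T)$ on each of $A_1^n,\ldots,A_L^n$. Then
\begin{align}
\beta(x_0,\ldots,x_L)=\tr_{A_0^n\ldots A_L^n}\{(P_{x_0}\otimes\ldots\otimes P_{x_L})\Omega^{\otimes n}\}
\end{align}
is symmetric. By Theorem \ref{thm:coding}, $\cl(\rho)>L$.

\emph{Step 3: there is no symmetric extension.} Consider the test that reads the key $x$ in $B$ and accepts if the qubit of $A$ is found in the state $\psi_x$. Only the terms with $x=x'$ of $\Theta_0$ contribute to it, and they are accepted with certainty, whichever qubit is tested. So $\rho$ is rejected with probability at most $\eps$.

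Let $\xi\in\cs(AA'B)$, with $A'$ a copy of $A$, be any extension of $\rho=\xi_{AB}$. We apply the test to $A'B$. Its statistics do not change if we first measure whether the second factor of $A$ lies in $\tilde A$. This happens with probability $1/(L+1)$. Call the resulting state $\xi'$. Its marginal on $AB$ is the partial trace of $\Theta$ over the qubits $1,\ldots,L$, whence $\xi'_{AB}\geq\chi_{AB}/(1+\eps)$. The squared fidelity of $\xi'_{AB}$ and $\chi_{AB}$ is thus at least $1/(1+\eps)$. By Uhlmann's theorem, $\chi_{AB}$ has an extension $\xi''\in\cs(AA'B)$ with $\frac12\|\xi'-\xi''\|_1\leq\sqrt\eps$.

The state $\xi''$ arises from \eqref{eq:chi} by a channel acting on the qubits $1,\ldots,L$ and $E_0$. The receiver's key $x$ is uniform. Given $x$, these qubits are in the state $\bar\psi_x^{\otimes L}$ and $E_0$ is maximally mixed. By Lemma \ref{lem:flip}, the test rejects $\xi''_{A'B}$ with probability at least $1-f$. It therefore rejects $\xi_{A'B}$ with probability at least
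\begin{align}
\frac{1-f-\sqrt\eps}{L+1}.
\end{align}
As $q$ and $f$ do not depend on $d$, this exceeds $\eps$ for large $d$. Then $\xi_{A'B}\neq\rho$, and $\ext(\rho)=1$.

\emph{Step 4: superactivation.} Let $\rho'$ be the two-qubit marginal of the uniform superposition of all strings of length $L+2$ with exactly one entry $1$:
\begin{align}
\rho'=\frac L{L+2}|00\rangle\langle00|+\frac1{L+2}(|01\rangle+|10\rangle)(\langle01|+\langle10|).
\end{align}
It is $(L+1)$-extendible by construction, so $\cl(\rho')>L$ by \eqref{eq:easy}. Its partial transpose has a zero diagonal entry at $|11\rangle$ and a nonzero entry in the same row, so it is not positive. Hence $\rho'$ is entangled, and distillable by \cite{hhh97}. The product $\rho\otimes\rho'$ is then distillable as well. It has no symmetric extension, because $\rho$ has none. Theorem \ref{thm:distillable} gives $\cl(\rho\otimes\rho')=1$.
\end{proof}

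\noindent\emph{Final Remarks.} For entangled states that are not distillable we have shown that $\cl(\rho)$ is finite and may exceed $\ext(\rho)$, but our only exact expression for it is the multi-letter one of Theorem \ref{thm:coding}. We also do not know whether faithfulness is needed in Theorem \ref{thm:distillable}. Finally, $\cl$ refers to the worst channel. A particular AVQC may allow shorter lists, and our converse for individual channels covers only those with classical input.

\begin{thebibliography}{99}
\bibitem{aaronson-rothblum} S. Aaronson, G. N. Rothblum, ``Gentle measurement of quantum states and differential privacy'', Proc. STOC (2019).
\bibitem{ahlswede} R. Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels'', Z. Wahrsch. Verw. Gebiete 44, 159--175 (1978).
\bibitem{abbn} R. Ahlswede, I. Bjelakovi\'c, H. Boche, J. N\"otzel, ``Quantum capacity under adversarial quantum noise: arbitrarily varying quantum channels'', Commun. Math. Phys. 317, 103--156 (2013).
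\bibitem{ahlswede-cai} R. Ahlswede, N. Cai, ``Correlated sources help transmission over an arbitrarily varying channel'', IEEE Trans. Inf. Theory 43, 1254--1255 (1997).
\bibitem{aza} M. Alimuddin, L. Zambrano, A. Ac\'in, ``Remote use of quantum machines in the adversarial scenario'', arXiv:2611.25504 (2026).
\bibitem{barrett-leifer} J. Barrett, M. Leifer, ``The de Finetti theorem for test spaces'', New J. Phys. 11, 033024 (2009).
\bibitem{bbt} D. Blackwell, L. Breiman, A. J. Thomasian, ``The capacities of certain channel classes under random coding'', Ann. Math. Statist. 31, 558--567 (1960).
\bibitem{bnp} V. Blinovsky, P. Narayan, M. Pinsker, ``Capacity of the arbitrarily varying channel under list decoding'', Probl. Inf. Transm. 31, 99--113 (1995).
\bibitem{bcc} H. Boche, M. Cai, N. Cai, ``Message transmission over classical quantum channels with a jammer with side information: correlation as resource, common randomness generation'', arXiv:1902.01764 (2019).
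\bibitem{bn13} H. Boche, J. N\"otzel, ``Arbitrarily small amounts of correlation for arbitrarily varying quantum channels'', J. Math. Phys. 54, 112202 (2013), arXiv:1301.6063.
\bibitem{bn14} H. Boche, J. N\"otzel, ``Positivity, discontinuity, finite resources, and nonzero error for arbitrarily varying quantum channels'', J. Math. Phys. 55, 122201 (2014).
\bibitem{bdhm} K. Br\'adler, N. Dutil, P. Hayden, A. Muhammad, ``Conjugate degradability and the quantum capacity of cloning channels'', J. Math. Phys. 51, 072201 (2010).
\bibitem{brandao-harrow} F. G. S. L. Brand\~ao, A. W. Harrow, ``Quantum de Finetti theorems under local measurements with applications'', Proc. STOC (2013).
\bibitem{bhw} V. Bu\v zek, M. Hillery, R. F. Werner, ``Optimal manipulations with qubits: universal-NOT gate'', Phys. Rev. A 60, R2626 (1999).
\bibitem{cfs} C. M. Caves, C. A. Fuchs, R. Schack, ``Unknown quantum states: the quantum de Finetti representation'', J. Math. Phys. 43, 4537 (2002).
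\bibitem{chen} J. Chen, Z. Ji, D. Kribs, N. L\"utkenhaus, B. Zeng, ``Symmetric extension of two-qubit states'', Phys. Rev. A 90, 032318 (2014).
\bibitem{csiszar-narayan} I. Csisz\'ar, P. Narayan, ``The capacity of the arbitrarily varying channel revisited: positivity, constraints'', IEEE Trans. Inf. Theory 34, 181--193 (1988).
\bibitem{dps} A. C. Doherty, P. A. Parrilo, F. M. Spedalieri, ``Complete family of separability criteria'', Phys. Rev. A 69, 022308 (2004).
\bibitem{hhho} K. Horodecki, M. Horodecki, P. Horodecki, J. Oppenheim, ``Secure key from bound entanglement'', Phys. Rev. Lett. 94, 160502 (2005).
\bibitem{hphh} K. Horodecki, \L. Pankowski, M. Horodecki, P. Horodecki, ``Low dimensional bound entanglement with one-way distillable cryptographic key'', arXiv:quant-ph/0506203 (2005).
\bibitem{hh99} M. Horodecki, P. Horodecki, ``Reduction criterion of separability and limits for a class of distillation protocols'', Phys. Rev. A 59, 4206 (1999).
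\bibitem{hhh97} M. Horodecki, P. Horodecki, R. Horodecki, ``Inseparable two spin-1/2 density matrices can be distilled to a singlet form'', Phys. Rev. Lett. 78, 574 (1997).
\bibitem{hughes} B. L. Hughes, ``The smallest list for the arbitrarily varying channel'', IEEE Trans. Inf. Theory 43, 803--815 (1997).
\bibitem{johnson-viola} P. D. Johnson, L. Viola, ``Compatible quantum correlations: extension problems for Werner and isotropic states'', Phys. Rev. A 88, 032323 (2013).
\bibitem{langberg} M. Langberg, ``Private codes or succinct random codes that are (almost) perfect'', Proc. FOCS (2004).
\bibitem{maurer} U. Maurer, ``Information-theoretically secure secret-key agreement by NOT authenticated public discussion'', Proc. EUROCRYPT (1997).
\bibitem{mcl} T. Moroder, M. Curty, N. L\"utkenhaus, ``One-way quantum key distribution: simple upper bound on the secret key rate'', Phys. Rev. A 74, 052301 (2006).
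\bibitem{mrw} A. M\"uller-Hermes, D. Reeb, M. M. Wolf, ``Positivity of linear maps under tensor powers'', J. Math. Phys. 57, 015202 (2016).
\bibitem{ns1} J. N\"otzel, F. Seitz, ``Transmitting correlation for data transmission over the bosonic arbitrarily varying channel'', arXiv:2603.02078 (2026).
\bibitem{ns2} J. N\"otzel, F. Seitz, ``Entanglement enabled data transmission over an arbitrarily varying channel'', arXiv:2605.00132 (2026).
\bibitem{ogawa-nagaoka} T. Ogawa, H. Nagaoka, ``Making good codes for classical-quantum channel coding via quantum hypothesis testing'', IEEE Trans. Inf. Theory 53, 2261--2266 (2007).
\bibitem{smith-yard} G. Smith, J. Yard, ``Quantum communication with zero-capacity channels'', Science 321, 1812--1815 (2008).
\bibitem{uhe} Uthirakalyani G, P. Halder, D. Elkouss, ``Private communication from Pauli channels with no privacy'', arXiv:2609.20133 (2026).
\bibitem{winter} A. Winter, ``Coding theorem and strong converse for quantum channels'', IEEE Trans. Inf. Theory 45, 2481--2485 (1999).
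\bibitem{ykl} H. P. Yuen, R. S. Kennedy, M. Lax, ``Optimum testing of multiple hypotheses in quantum detection theory'', IEEE Trans. Inf. Theory 21, 125--134 (1975).
\end{thebibliography}

\end{document}
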